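\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\Err}{\mathcal{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\muV}{\boldsymbol{\mu}}
\newcommand{\thetaV}{\boldsymbol{\theta}}

\title{Linear Contextual Bandits with Knapsacks\\ without Estimating the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

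\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Agrawal and Devanur \cite{AD16} for linear contextual bandits with knapsacks. Their algorithm needs an exchange rate between reward and resources, which it obtains by estimating the optimal value in a separate exploration phase. Later algorithms with comparable guarantees drop this phase, but must then control the growth of their dual variables. We avoid both tasks. The reward becomes one more coordinate of a single exponential weights algorithm, and its per-round target is a nonincreasing function of its own weight. The error in the target then cancels by a one-line monotonicity argument. The proof gives the original high probability bound, with the same logarithmic factors, and does not need the original assumption $B>mT^{3/4}$ on the budget.
\end{abstract}

\section{Introduction}
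\label{sec:intro}

In a linear contextual bandit \cite{Auer02,Chu11,oful}, each arm comes with a feature vector, and its mean reward is an unknown linear function of that vector. In bandits with knapsacks \cite{BwK,AD14}, playing an arm also uses up resources that are in limited supply. Agrawal and Devanur \cite{AD16} combined the two models into {\bf linear contextual bandits with knapsacks} (linCBwK), and proved a regret bound that is independent of the number of arms. This paper gives a simpler proof of their theorem.

We begin by recalling their model. Vectors are columns and are set in bold, and inequalities between vectors are coordinatewise.

\begin{definition}[linCBwK]
There are $T\ge 2$ rounds, $d$ resources with a budget of $B>0$ each, and arms $0,1,\dots,K$. In round $t$ the algorithm sees a matrix $X_t$ whose columns are the contexts $\xv_t(a)\in[0,1]^m$ of the arms. It plays an arm $a_t$, and then sees the reward $r_t(a_t)\in[0,1]$ and the consumption $\vv_t(a_t)\in[0,1]^d$. Arm $0$ is the no-op, whose context, reward and consumption are all zero. The algorithm must guarantee $\sum_{t=1}^T\vv_t(a_t)\le B\ones$.

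The tuples $\{\xv_t(a),r_t(a),\vv_t(a)\}_a$ of different rounds are independent draws from an unknown distribution $\mathcal D$. Let $H_{t-1}$ denote everything drawn before round $t$. For some unknown $\muV_*\in[0,1]^m$ and $W_*\in[0,1]^{m\times d}$, every arm $a$ satisfies\footnote{Equation (1) of \cite{AD16} displays only $\xv_t(a)$ in the conditioning. It is used there with all of $X_t$, both in the definition of the benchmark and in Step 1 of the analysis, and we state it in that form.}
\begin{equation}
\label{eq:linear}
\Ex[r_t(a)\mid X_t,H_{t-1}]=\muV_*^\top\xv_t(a),\qquad
\Ex[\vv_t(a)\mid X_t,H_{t-1}]=W_*^\top\xv_t(a).
\end{equation}
\end{definition}

The benchmark knows the distribution and only has to respect the budget on average.

\begin{definition}[Optimal Static Policy]
A static policy $\pi$ maps each context matrix $X$ to a probability vector $\pi(X)$ over the arms. Its mean reward and consumption per round are
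\[
r(\pi):=\Ex_{X\sim\mathcal D}[\muV_*^\top X\pi(X)],\qquad
\vv(\pi):=\Ex_{X\sim\mathcal D}[W_*^\top X\pi(X)].
\]
Let $\pi^*$ maximize $r(\pi)$ subject to $T\vv(\pi)\le B\ones$, and put $\OPT:=T\,r(\pi^*)$.
\end{definition}

\begin{definition}[Regret]
The regret of an algorithm that plays $a_1,\dots,a_T$ is
\[
\regret(T):=\OPT-\sum_{t=1}^T r_t(a_t).
\]
\end{definition}

\subsection{Main results}

Theorem 1 of \cite{AD16} is the case $B>mT^{3/4}$ of the following statement.

\begin{theorem}
\label{th:main}
For every $B>0$ and $\delta\in(0,1)$, there is an algorithm for linCBwK that never exceeds the budget and, with probability at least $1-\delta$, has
\[
\regret(T)=O\left(\left(\tfrac{\OPT}{B}+1\right)m\sqrt{T\ln(dT/\delta)\ln T}\right).
\]
\end{theorem}

Theorem \ref{th:core} gives explicit constants. Besides the Azuma--Hoeffding inequality, its proof uses three textbook facts, two about least squares and one about exponential weights. The appendix proves all four, quoting only Hoeffding's lemma.

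\paragraph{Relation to the original proof.}
The proof in \cite{AD16} has two parts. The first analyzes a primal-dual algorithm that is handed a number between $\OPT/B$ and $O(\OPT/B+1)$. The second produces that number. It spends $\sqrt T$ rounds on a special exploration rule, solves an optimization problem over policies on the sample, bounds the estimation error uniformly over policies, and compares the sample optimum with $\OPT$ through Lemmas F.4 and F.6 of \cite{AD15}. The budget and the regret must then be adjusted for the exploration rounds. The assumption $B>mT^{3/4}$ comes from this second part.

Our proof keeps the outline of the first part and replaces the whole second part by inequality \eqref{eq:monotone}. The ratio $\OPT/B$ appears only in the analysis, where it is the coefficient with which two inequalities are added. The first part also becomes shorter. Reward and consumption are handled as one vector, so there is one optimistic estimate per arm and one application of Azuma--Hoeffding.

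\paragraph{Relation to later proofs.}
One can skip the estimation by using the known upper bound $T/B$ in place of $\OPT/B$, as in \cite{ISSS19} and the one-stage algorithm of \cite{Han23}. The regret bound then scales with $T/B$, which does not give Theorem \ref{th:main} when $\OPT$ and $B$ are both much smaller than $T$. For smaller budgets, Han et al.\ \cite{Han23} return to two stages, and in the linear case they again need a budget of order $T^{3/4}$.

The closest work is that of Chzhen, Giraud, Li and Stoltz \cite{CGLS23} and of Guo and Liu \cite{GL25}. Both dispense with the exploration phase. The former run projected gradient descent on unbounded dual variables and tune the step size over successive regimes. Their analysis uses strong duality and bounds the distance of the iterates from an optimal dual solution. It also covers signed costs, but its bounds are polynomial in $d$. The latter analyze the budget consumption of an adaptive primal-dual algorithm by the Lyapunov drift method. In our proof the weights stay in a fixed simplex and the step size is constant. There are no restarts, no duality theorem, and no bound on the growth of the multipliers to prove.

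\paragraph{Small budgets.}
Agrawal and Devanur asked whether their bound extends to budgets of order $m\sqrt T$. Budgets of order $\sqrt T$, up to logarithmic factors, were reached in \cite{LS22} for finitely many contexts and in \cite{CGLS23,GL25} for general ones, so we claim no priority for going below $T^{3/4}$. Theorem \ref{th:main} shows that the original bound itself, including its logarithmic dependence on $d$, holds for all budgets.

\paragraph{Other related work.}
Most of our ingredients are borrowed. Pairing optimistic estimates with an online learner that prices the resources is the method of \cite{BwK,AD14,AD16}. Our dummy coordinate plays the part of the time resource of \cite{BwK} and of the slack coordinate of \cite{AD16}. Giving the objective its own exponential weight is familiar from online packing \cite{DJSW11,GM14}, where its target is a known or estimated optimal value. The step that we have not seen elsewhere is to read the target off the current weight, so that it need not be accurate in any round.

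Two other lines of work also aim at simple analyses. Sankararaman and Slivkins \cite{SS21} treat the linear model through a general reduction, built on an algorithm of \cite{AD14} that solves an optimistic linear program in every round. Our algorithm solves no such program and never evaluates or estimates an expectation over contexts. Sarkar and Sinha \cite{SS26} give a compact potential function analysis for adversarial contexts, with guarantees in expectation, in a setting where the budget may be exceeded.

\section{Preliminaries}

The three lemmas of this section are standard and do not involve budgets. They are proved in Appendices \ref{app:ellipsoid} and \ref{app:hedge}.

\subsection{Confidence Ellipsoid}
\label{sec:ellipsoid}

For a positive definite matrix $M$, write $\|\uv\|_M:=\sqrt{\uv^\top M\uv}$. Fix a filtration $(\mathcal F_t)$. For $t=1,\dots,T$, let $\yv_t\in[0,1]^m$ be $\mathcal F_{t-1}$-measurable and let $z_t\in[-1,1]$ be $\mathcal F_t$-measurable. Suppose that $\Ex[z_t\mid\mathcal F_{t-1}]=\wv_*^\top\yv_t$ for a fixed $\wv_*\in[-1,1]^m$. The regularized least squares estimate of $\wv_*$ is
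\[
\hat\wv_t:=M_t^{-1}\sum_{i<t}\yv_iz_i,\qquad\text{where } M_t:=I+\sum_{i<t}\yv_i\yv_i^\top .
\]

\begin{lemma}[cf.\ \cite{oful}]
\label{lem:ellipsoid}
For each $t\le T$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\|\hat\wv_t-\wv_*\|_{M_t}^2\le m+m\ln(1+T)+2\ln(1/\alpha).
\]
\end{lemma}

\begin{lemma}[cf.\ \cite{Auer02,oful}]
\label{lem:widths}
$\sum_{t=1}^T\min\{1,\|\yv_t\|_{M_t^{-1}}\}\le\sqrt{2mT\ln(1+T)}$.
\end{lemma}

\subsection{Online Learning}

Let $\Omega$ be the set of probability vectors with $d+2$ coordinates, numbered $0,1,\dots,d+1$. Given gain vectors $\gv_1,\gv_2,\ldots\in[-1,1]^{d+2}$, the exponential weights algorithm chooses $\thetaV_t\in\Omega$ with
\begin{equation}
\label{eq:hedge}
\theta_{t,j}\ \propto\ \exp\Big(\eta\sum_{i<t}g_{i,j}\Big),\qquad \eta:=\sqrt{2\ln(d+2)/T}.
\end{equation}
Its guarantee holds for every sequence of gains. In particular, $\gv_t$ may depend on $\thetaV_t$.

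\begin{lemma}[cf.\ \cite{FS97,CL06}]
\label{lem:hedge}
For every $\tau\le T$ and every coordinate $j$,
\[
\sum_{t=1}^\tau g_{t,j}\le\sum_{t=1}^\tau\thetaV_t\cdot\gv_t+\sqrt{2T\ln(d+2)}.
\]
\end{lemma}

\section{Algorithm}

\subsection{Optimistic estimates of unknown parameters}

We collect the outcome of an arm into one \emph{cost vector}
\[
\cv_t(a):=\big(-r_t(a),\ \vv_t(a),\ 0\big)\ \in\ Q:=[-1,0]\times[0,1]^d\times\{0\}.
\]
Coordinate $0$ belongs to the reward, coordinates $1,\dots,d$ belong to the resources, and coordinate $d+1$ is a dummy. By \eqref{eq:linear}, the conditional mean of $\cv_t(a)$ is $C_*^\top\xv_t(a)$, where $C_*:=[-\muV_*,\ W_*,\ \mathbf 0]$ is an $m\times(d+2)$ matrix. Hence $C_*^\top\xv_t(a)\in Q$ almost surely.

Let $\yv_t:=\xv_t(a_t)$, let $M_t$ be as in Section \ref{sec:ellipsoid}, and put
\[
\hat C_t:=M_t^{-1}\sum_{i<t}\yv_i\,\cv_i(a_i)^\top,\qquad
\beta:=\sqrt{m+m\ln(1+T)+2\ln\big(2(d+1)T/\delta\big)}.
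\]
The optimistic cost of arm $a$ under weights $\thetaV\in\Omega$ is
\[
\ell_t(a,\thetaV):=\xv_t(a)^\top\hat C_t\thetaV-\beta\,\|\xv_t(a)\|_{M_t^{-1}}.
\]

\begin{corollary}
\label{cor:optimism}
Suppose that each $a_t$ is determined by $H_{t-1}$ and $X_t$. With probability at least $1-\delta/2$, for all $t\le T$, all arms $a$ and all $\thetaV\in\Omega$,
\[
\ell_t(a,\thetaV)\ \le\ \xv_t(a)^\top C_*\thetaV\ \le\ \ell_t(a,\thetaV)+2\beta\,\|\xv_t(a)\|_{M_t^{-1}}.
\]
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:ellipsoid} to each round and each of the coordinates $0,\dots,d$, with $\mathcal F_{t-1}=\sigma(H_{t-1},X_t)$ and $\alpha=\delta/(2(d+1)T)$. The last column of $\hat C_t-C_*$ is zero. So with probability at least $1-\delta/2$, for all $t$, every column of $\hat C_t-C_*$ has $M_t$-norm at most $\beta$. The same then holds for the convex combination $(\hat C_t-C_*)\thetaV$, and Cauchy--Schwarz gives $|\xv^\top(\hat C_t-C_*)\thetaV|\le\beta\|\xv\|_{M_t^{-1}}$ for every $\xv$.
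\end{proof}

\subsection{The core algorithm}

Assume for now that $B\le T$, and let $b:=B/T\le1$. The algorithm plays the arm of least optimistic cost. A resource gains weight when its consumption exceeds $b$, and the reward gains weight when it falls short of a target.

The natural target is $\OPT/T$, which is unknown. However, the weights suggest a value for it. Putting weight $p$ on the reward and $1-p$ on the other coordinates amounts to an exchange rate of $(1-p)/p$. If this rate were $\OPT/B$, then $\OPT/T$ would equal $b(1-p)/p$. We therefore use the target
\[
\rho(p):=\min\Big\{1,\ b\,\frac{1-p}{p}\Big\},\qquad 0<p\le1 .
\]
The function $\rho$ is nonincreasing and takes values in $[0,1]$.

\begin{algorithm}[H]
\caption{Algorithm for linCBwK}
\label{algo:core}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE If less than one unit of some resource is left, EXIT and play the no-op in all remaining rounds.
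\STATE Compute $\thetaV_t$ by \eqref{eq:hedge}, and set the target $\rho_t:=\rho(\theta_{t,0})$.
\STATE Observe $X_t$ and play $a_t:=\arg\min_{0\le a\le K}\ell_t(a,\thetaV_t)$, breaking ties by index.
\STATE Observe $r_t(a_t)$ and $\vv_t(a_t)$, and set $\gv_t:=\big(\rho_t-r_t(a_t),\ \vv_t(a_t)-b\ones,\ 0\big)\in[-1,1]^{d+2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:core}
Let $0<B\le T$. Algorithm \ref{algo:core} never exceeds the budget, and with probability at least $1-\delta$ it has $\regret(T)\le(\frac{\OPT}{B}+1)(\Err+1)$, where
\[
\Err:=2\beta\sqrt{2mT\ln(1+T)}+\sqrt{8T\ln(2/\delta)}+\sqrt{2T\ln(d+2)}.
\]
\end{theorem}

\begin{proof}
A round uses at most one unit of each resource, so the exit rule enforces the budget. Let $\tau\in\{0,\dots,T\}$ be the number of rounds completed before the algorithm exits or time runs out. Put
\[
Z:=\OPT/B,\qquad \rho^*:=\OPT/T=Zb\le 1,\qquad \cv^*:=(-\rho^*,\ b\ones,\ 0)\in Q .
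\]
There are three steps, and only the first involves probability.

\medskip\noindent{\bf Step 1: the weighted cost is nearly as small as that of $\pi^*$.}
We show that with probability at least $1-\delta$,
\begin{equation}
\label{eq:primal}
\sum_{t=1}^\tau\thetaV_t\cdot(\cv_t(a_t)-\cv^*)\ \le\ 2\beta\sqrt{2mT\ln(1+T)}+\sqrt{8T\ln(2/\delta)}.
\end{equation}
Let $\yv_t^*:=X_t\pi^*(X_t)$. The $t$-th term on the left equals $\Delta_t+\xi_t$, where
\[
\Delta_t:=\thetaV_t\cdot(C_*^\top\yv_t-C_*^\top\yv_t^*),\qquad
\xi_t:=\thetaV_t\cdot(\cv_t(a_t)-C_*^\top\yv_t)+\thetaV_t\cdot(C_*^\top\yv_t^*-\cv^*).
\]
Each of the three brackets is a difference of two points of $Q$, so $|\Delta_t|\le1$ and $|\xi_t|\le2$.

On the event of Corollary \ref{cor:optimism}, the choice of $a_t$ gives, for every arm $a$,
\[
\yv_t^\top C_*\thetaV_t-2\beta\|\yv_t\|_{M_t^{-1}}\ \le\ \ell_t(a_t,\thetaV_t)\ \le\ \ell_t(a,\thetaV_t)\ \le\ \xv_t(a)^\top C_*\thetaV_t .
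\]
Averaging over $a\sim\pi^*(X_t)$ yields $\Delta_t\le2\beta\|\yv_t\|_{M_t^{-1}}$. Since also $\Delta_t\le1\le2\beta$, Lemma \ref{lem:widths} bounds $\sum_{t\le\tau}\Delta_t$ by the first term on the right of \eqref{eq:primal}.

Set $\xi_t:=0$ for $t>\tau$. The history $H_{t-1}$ determines whether $t\le\tau$ and, if so, determines $\thetaV_t\ge\mathbf 0$. Given $H_{t-1}$, the first bracket in $\xi_t$ has mean zero by \eqref{eq:linear}. The second has mean $(-r(\pi^*),\vv(\pi^*),0)-\cv^*\le\mathbf 0$, because $X_t$ is independent of $H_{t-1}$. Hence $\Ex[\xi_t\mid H_{t-1}]\le0$. By Azuma--Hoeffding (Lemma \ref{lem:azuma}), $\sum_{t\le\tau}\xi_t\le\sqrt{8T\ln(2/\delta)}$ with probability at least $1-\delta/2$. This proves \eqref{eq:primal}, which we assume from now on.

\medskip\noindent{\bf Step 2: the error in the target can be given a fixed weight.}
The function $\rho$ is nonincreasing, with $\rho(\theta_{t,0})=\rho_t$ and $\rho(\frac1{1+Z})=\min\{1,Zb\}=\rho^*$. Therefore
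\begin{equation}
\label{eq:monotone}
\Big(\theta_{t,0}-\frac1{1+Z}\Big)(\rho_t-\rho^*)\ \le\ 0 .
\end{equation}
By the definition of $\gv_t$,
\[
\thetaV_t\cdot\gv_t=\thetaV_t\cdot(\cv_t(a_t)-\cv^*)+\theta_{t,0}\,(\rho_t-\rho^*).
\]
Substituting this into Lemma \ref{lem:hedge} and using \eqref{eq:primal} and \eqref{eq:monotone}, we get, for every coordinate $j$,
\begin{equation}
\label{eq:dual}
\sum_{t=1}^\tau g_{t,j}\ \le\ \Err+\frac1{1+Z}\sum_{t=1}^\tau(\rho_t-\rho^*).
\end{equation}

\medskip\noindent{\bf Step 3: the targets cancel.}
Some coordinate $k$ satisfies $\sum_{t\le\tau}g_{t,k}\ge B-1-\tau b$. If $\tau<T$, take the resource that caused the exit. If $\tau=T$, take the dummy, for which the claim reads $0\ge-1$. Now add \eqref{eq:dual} for $j=0$ to $Z$ times \eqref{eq:dual} for $j=k$:
\[
\sum_{t=1}^\tau\big(\rho_t-r_t(a_t)\big)+Z(B-1-\tau b)\ \le\ (1+Z)\Err+\sum_{t=1}^\tau(\rho_t-\rho^*).
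\]
The sum of the $\rho_t$ cancels, and so does $Z\tau b=\tau\rho^*$. Since $ZB=\OPT$, what remains is
\[
\OPT-\sum_{t=1}^\tau r_t(a_t)\ \le\ (1+Z)\Err+Z. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We have $\beta^2=O(m\ln(dT/\delta))$, and so $\Err+1=O(m\sqrt{T\ln(dT/\delta)\ln T})$. For $B\le T$, apply Theorem \ref{th:core}. For $B>T$, run the algorithm with budget $T$. Every policy is feasible under either budget, so $\OPT$ is unchanged. Theorem \ref{th:core} then bounds the regret by $(\frac{\OPT}{T}+1)(\Err+1)\le2(\Err+1)$.
\end{proof}

\appendix
\begin{center}
{\bf Appendix}
\end{center}

The arguments below are all known. They are included so that the proof can be checked without other sources.

\section{Concentration Inequalities}

\begin{lemma}[Hoeffding's lemma \cite{Hoe63}]
\label{lem:hoeffding}
If $Y$ takes values in $[-c,c]$, then $\ln\Ex[e^{\lambda Y}]\le\lambda\Ex[Y]+\lambda^2c^2/2$ for all real $\lambda$.
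\end{lemma}

\begin{lemma}[Azuma--Hoeffding inequality]
\label{lem:azuma}
Let $\xi_t\in[-c,c]$ be determined by $H_t$, with $\Ex[\xi_t\mid H_{t-1}]\le0$. Then $\Pr(\sum_{t=1}^T\xi_t\ge s)\le e^{-s^2/(2c^2T)}$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Let $\lambda=s/(c^2T)$. Applying Lemma \ref{lem:hoeffding} conditionally in each round gives $\Ex[e^{\lambda\sum_t\xi_t}]\le e^{T\lambda^2c^2/2}$. The claim follows by Markov's inequality.
\end{proof}

\section{Confidence ellipsoids}
\label{app:ellipsoid}

For $t\le T+1$ the trace of $M_t$ is at most $m(1+T)$. The AM--GM inequality for its eigenvalues gives
\begin{equation}
\label{eq:det}
\ln\det M_t\le m\ln(1+T).
\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{lem:ellipsoid}]
We use the method of mixtures, as in \cite{oful}. Let $\epsilon_i:=z_i-\wv_*^\top\yv_i$ and $\hv:=\hat\wv_t-\wv_*$, so that $\sum_{i<t}\epsilon_i\yv_i=M_t\hv+\wv_*$. For fixed $\uv\in\Real^m$, put
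\[
L(\uv):=\exp\sum_{i<t}\Big(\epsilon_i\,\uv^\top\yv_i-\tfrac12(\uv^\top\yv_i)^2\Big)
=\exp\Big(\uv^\top(M_t\hv+\wv_*)-\tfrac12\uv^\top(M_t-I)\uv\Big).
\]
Applying Lemma \ref{lem:hoeffding} conditionally to each $z_i$ gives $\Ex[L(\uv)]\le1$. Completing the square,
\[
L(\uv)\,e^{-\frac12\|\uv+\wv_*\|_2^2}
=\exp\Big(\tfrac12\|\hv\|_{M_t}^2-\tfrac12\|\wv_*\|_2^2-\tfrac12\|\uv-\hv\|_{M_t}^2\Big).
\]
Integrate over $\uv$, divide by $(2\pi)^{m/2}$, and take expectations. By Tonelli's theorem the left side becomes at most $1$, so
\[
\Ex\Big[(\det M_t)^{-1/2}\exp\Big(\tfrac12\|\hv\|_{M_t}^2-\tfrac12\|\wv_*\|_2^2\Big)\Big]\le1 .
\]
By Markov's inequality, with probability at least $1-\alpha$ we have $\|\hv\|_{M_t}^2\le\|\wv_*\|_2^2+\ln\det M_t+2\ln(1/\alpha)$. Now use $\|\wv_*\|_2^2\le m$ and \eqref{eq:det}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:widths}]
Let $s_t:=\|\yv_t\|_{M_t^{-1}}^2$. Since $M_{t+1}=M_t+\yv_t\yv_t^\top$, we have $\det M_{t+1}=(1+s_t)\det M_t$. Also $\min\{1,s\}\le2\ln(1+s)$ for $s\ge0$. By \eqref{eq:det},
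\[
\sum_{t=1}^T\min\{1,s_t\}\le2\ln\det M_{T+1}\le2m\ln(1+T),
\]
and Cauchy--Schwarz completes the proof.
\end{proof}

\section{Exponential weights}
\label{app:hedge}

\begin{proof}[\bf Proof of Lemma \ref{lem:hedge}]
Let $\Phi_t:=\sum_k\exp(\eta\sum_{i<t}g_{i,k})$, so that $\Phi_1=d+2$. By Lemma \ref{lem:hoeffding},
\[
\ln\frac{\Phi_{t+1}}{\Phi_t}=\ln\sum_k\theta_{t,k}\,e^{\eta g_{t,k}}\le\eta\,\thetaV_t\cdot\gv_t+\frac{\eta^2}{2}.
\]
Summing over $t\le\tau$ gives
\[
\eta\sum_{t=1}^\tau g_{t,j}\le\ln\Phi_{\tau+1}\le\ln(d+2)+\eta\sum_{t=1}^\tau\thetaV_t\cdot\gv_t+\frac{\eta^2T}{2}.
\]
Divide by $\eta=\sqrt{2\ln(d+2)/T}$.
\end{proof}

\end{document}
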